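# Optimal Control of Admission to GI/G/1 and GI/M/c Queues with Two Arrival Streams: Thresholds and Log-Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue receives a renewal stream of customers who may be refused, together with uncontrolled traffic that starts afresh at each controlled arrival (an independent compound Poisson stream, for example). Admitting a controlled customer earns a nonnegative reward that is nonincreasing in the congestion. We treat the single-server queue with general service times and observed workload, and the exponential multiserver queue with observed queue length. In both models we prove that a threshold policy is optimal whenever the reward is log-concave. This holds for every discount rate and, if the mean interarrival time is finite, for the long-run average reward. No stability condition is needed. Conversely, for every nonincreasing reward that is not log-concave, and for either criterion, there is a single-server queue in which no threshold policy is optimal. Hence, when customers have deadlines on their waiting times, thresholds maximize goodput in all these single-server queues if and only if the deadlines have an increasing failure rate. The corresponding finite-horizon statement is false. The proof uses a maximum principle for the opportunity cost of an admission.

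## 1 Introduction

Two classes of customers share a service facility. Class 2 customers always enter. A controller admits or rejects each class 1 customer, and earns $g(x)$ for an admission when the congestion is $x$. In the main application, $g(x)$ is the probability that the customer meets a deadline. Such a function is bounded and decreases to zero, so it cannot be concave. We ask for which $g$ the controller should admit below a threshold and reject above it, whatever the traffic and the discount rate.

This problem was posed for the M/M/c queue by Blanc, de Waal, Nain and Towsley [4]. They proved that a threshold is optimal when $g$ decreases at least geometrically and the discount rate is small, and deduced results for the average reward. Their construction uses the characteristic roots of the birth-and-death equations.

The usual route to threshold policies is induction on the horizon under convexity assumptions on the costs. See Johansen and Stidham [7] for systems of GI/G/1 type, and Koole [8] for the general technique. Results without convexity have relied on special dynamics. Stidham and Weber [16] use left-skip-free transitions and undiscounted costs. Argon et al. [1] treat the average cost in a Markovian station with uncontrolled customers. Sanders et al. [13] treat Markovian many-server systems, and Bekker and Borst [3] give sufficient conditions for thresholds to maximize throughput when the service rate depends on the workload.

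Our contribution has three parts. First, a threshold is optimal for every nonincreasing log-concave reward, with general interarrival times, general service times in the single-server case, and any discount rate. To our knowledge, the statement for all discount rates is new even for the two-stream M/M/1 queue. Second, no larger class of nonincreasing rewards has this property in all single-server queues. Third, for the single-server model and the rewards of [4], the restriction to small discount rates can be removed for all arrival rates exactly when $g$ is log-concave. The results of [4] also cover some rewards that are not log-concave, so they are not all contained in ours.

Two ideas are borrowed. Hsiau, Lin and Yao [6] and Lin and Yao [9] showed that log-concavity governs threshold rules in the optimal *stopping* of random walks and Lévy processes, and this suggested the statement. Here, however, each decision alters the process on which all later decisions are made. The device of varying a charge per admission, and of measuring the marginal number of admissions, is due to Whittle [17] and Niño-Mora [10]. The new step is Lemma 3.3, which determines the order in which states become worth admitting as the charge falls.

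Section 2 describes the model and states the main theorem. The discounted problem is solved for integer states in Section 3 and for general workloads in Section 4. Section 5 treats the average reward. Section 6 contains the converses and an example showing that finite-horizon optimal policies need not be thresholds. Applications are given in Section 7.

## 2 The Model

Let $\mathbb N=\{0,1,2,\dots\}$. Class 1 customers arrive at times $0=t_0<t_1<\cdots$. The $n$-th *cycle* describes the interval $(t_n,t_{n+1}]$. It consists of the length $T_n$, the positions of the finitely many class 2 arrivals in the interval and, in the single-server case, their service times. Simultaneous arrivals are allowed, and a class 2 customer arriving at $t_{n+1}$ precedes the class 1 customer.

**We assume that the cycles are i.i.d., with an arbitrary law.** This covers a renewal class 1 stream together with an independent compound Poisson class 2 stream. It also covers a single renewal stream whose customers receive their classes by independent coin tosses.

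Let $X_n\in\mathcal X$ be the state found at $t_n$. Let $U_n=1$ if the customer is admitted and $U_n=0$ otherwise.

*Workload model.* One server works at unit speed, $X_n$ is the workload, and $\mathcal X=[0,\infty)$. The class 1 service times $B_n>0$ are i.i.d. and independent of the cycles. The controller does not know $B_n$ when choosing $U_n$. Let $\zeta_n$ and $\eta_n$ be the idle time and the final workload that cycle $n$ would produce if it began with an empty system. Then

$$X_{n+1}=(X_n+U_nB_n-\zeta_n)^++\eta_n. \tag{2.1}$$

*Queue-length model.* Here $X_n$ is the number of customers and $\mathcal X=\mathbb N$. With $k$ customers present, departures occur at exponential rate $\mu_k$. We assume that $\mu_0=0<\mu_1$ and that $(\mu_k)$ is nondecreasing, concave and bounded, with limit $\mu_\infty$. For $c$ servers, $\mu_k=\mu\min(k,c)$. In this model we put $B_n\equiv1$.

The reward $g:\mathcal X\to[0,\infty)$ is nonincreasing, and $G:=g(0)$. It is *log-concave* if $\log g$ is concave, the value $-\infty$ being allowed. On $\mathbb N$, this means that $g(k+1)/g(k)$ is nonincreasing on the set where $g(k)>0$. A log-concave reward is either constant or tends to zero.

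A policy $u$ may be randomized and may use the whole past. For a discount rate $\alpha>0$ and an initial state $X_0=x$, the two criteria are

$$V(x;u)=E\sum_{n\ge0}e^{-\alpha t_n}U_ng(X_n),\qquad
W(x;u)=\liminf_{t\to\infty}\frac1t\,E\sum_{n:\,t_n<t}U_ng(X_n).$$

A policy is *$\alpha$-optimal*, respectively *average optimal*, if it maximizes the criterion for every $x$. A *threshold policy* admits exactly when $X_n\in I$, where $I$ is an initial interval of $\mathcal X$. We allow $I=\emptyset$ and $I=\mathcal X$. The threshold is *finite* if $I\ne\mathcal X$.

**Theorem 2.1** *For a nonincreasing function $g:[0,\infty)\to[0,\infty)$, the following are equivalent:*

1. *$g$ is log-concave;*
2. *in every workload model and for every $\alpha>0$, some threshold policy is $\alpha$-optimal;*
3. *in every workload model with $ET_0<\infty$, some threshold policy is average optimal.*

*For a nonincreasing log-concave $g:\mathbb N\to[0,\infty)$, statements 2 and 3 also hold with the queue-length model in place of the workload model.*

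The theorem follows from Propositions 3.1, 4.1, 5.1 and 6.1.

Let $Z=e^{-\alpha T_0}$ and $\beta=EZ\in(0,1)$. Let $F(x)$ be the state at the end of the first cycle when the state just after the decision at time $0$ is $x$. For bounded Borel $v$, define

$$Pv(x)=E[Z\,v(F(x))],\qquad Av(x)=E\,v(x+B_0),\qquad \Delta v=v-Av.$$

By standard discounted dynamic programming [12], the optimal value $V$ is the unique bounded solution of

$$V=\max\{PV,\ g+APV\}. \tag{2.2}$$

The right-hand side is a contraction of modulus $\beta$, and a stationary policy is optimal if and only if it attains the maximum in every state. Introduce the *opportunity cost* $q$ and the *advantage* $s$ of an admission:

$$q=\Delta PV,\qquad s=g-q.$$

Admission is optimal where $s\ge0$, and rejection is optimal where $s\le0$. Equation (2.2) reads $V=PV+s^+$, so

$$\Delta V=q+s^+-As^+\le\max(q,g). \tag{2.3}$$

These facts hold for any bounded Borel reward, of either sign. We write $V^\nu,q^\nu,s^\nu$ when the reward is $g-\nu$, and call $\nu\ge0$ the *charge*.

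**Remark 2.1** In Sections 3 and 4, $Z$ may be any $[0,1]$-valued function of the cycle with $0<EZ<1$. Of the workload model, those sections use only (2.1). Thus $(Z,\zeta_0,\eta_0)$ may have any joint law with $\zeta_0,\eta_0\ge0$, and $B_0$ may be any nonnegative variable independent of it.

## 3 Discounted Reward Problem: the Lattice Case

In this section $\mathcal X=\mathbb N$. We consider either the queue-length model, or the workload model with integer-valued $B_n,\zeta_n,\eta_n$. Let $u_b$ be the policy that admits exactly in the states $k<b$.

**Proposition 3.1** *Let $g$ be log-concave. There are numbers $G=\nu_0\ge\nu_1\ge\cdots\ge0$ such that, for all $k\in\mathbb N$ and $\nu\ge0$,*

$$s^\nu(k)>0\iff\nu<\nu_k. \tag{3.1}$$

*In particular, a threshold policy is optimal for every charge $\nu\ge0$. Moreover,*

$$(1-\beta)(\nu'-\nu)\le s^\nu-s^{\nu'}\le\nu'-\nu,\qquad 0\le\nu\le\nu'. \tag{3.2}$$

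Three lemmas are needed; they are proved in the Appendix. For $\psi\in[0,1]$, put

$$Hv(k)=v(k+1)-\psi v(k).$$

The operator $H$ commutes with $A$ and $\Delta$. For $\delta,M\ge0$, let $\mathcal K(\delta,M)$ be the set of bounded nonincreasing functions $v$ with $\Delta v\le M$ and $H\Delta v\ge-\delta$.

**Lemma 3.1** *For every $\psi\in[0,1]$, the operator $P$ maps $\mathcal K(\delta,M)$ into $\mathcal K(\beta\delta,\beta M)$.*

**Lemma 3.2**

1. *For any bounded nonincreasing reward $f\le M$, where $M\ge0$, the optimal value is nonincreasing and $0\le q\le\beta M$.*
2. *Let $N_b(k)$ be the expected discounted number of admissions under $u_b$, starting from $k$. Then $n_b:=1-\Delta PN_b$ satisfies $1-\beta\le n_b\le1$.*

**Lemma 3.3** *Let $g$ be log-concave, $\nu\ge0$ and $f=g-\nu$. Suppose that $u_b$ is optimal for the charge $\nu$, where $b\ge1$ and $f(b)>0$. Put $\psi=f(b)/f(b-1)\in(0,1]$. Then*

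$$q^\nu(k+1)\ge\psi\,q^\nu(k),\qquad k\ge0, \tag{3.3}$$

$$s^\nu(k)\le\psi^{k-b}s^\nu(b),\qquad k\ge b. \tag{3.4}$$

**Proof of Proposition 3.1.** If $g$ is constant, then $V^\nu$ is constant and $s^\nu=G-\nu$, so we may take $\nu_k=G$. Assume from now on that $g$ is not constant. Then $G>0$ and $g(k)\to0$.

The value of $u_b$ for the charge $\nu$ is $V_b^\nu=V_b^0-\nu N_b$. Put

$$s_b^\nu:=g-\nu-\Delta PV_b^\nu=s_b^0-\nu\,n_b. \tag{3.5}$$

Since $V_b^\nu=PV_b^\nu+\mathbf 1_{\{k<b\}}s_b^\nu$, the policy $u_b$ is optimal if and only if

$$s_b^\nu(k)\ge0\quad(k<b),\qquad s_b^\nu(k)\le0\quad(k\ge b). \tag{3.6}$$

In that case $s^\nu=s_b^\nu$. We construct the numbers $\nu_b$ by lowering the charge.

*Basis step.* For $\nu\ge\nu_0:=G$, the policy $u_0$ is optimal and $s^\nu=g-\nu$. Since $s^{\nu_0}(0)=0$, the policy $u_1$ is also optimal at $\nu_0$.

*Inductive step.* Suppose that $b\ge1$ and that $u_b$ is optimal at $\nu_{b-1}>0$. Define

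$$\nu_b:=\max\Big\{0,\ \sup_{k\ge b}\frac{s_b^0(k)}{n_b(k)}\Big\}. \tag{3.7}$$

By (3.5) and (3.6), $\nu_b\le\nu_{b-1}$. Because $n_b>0$, the first group of inequalities in (3.6) persists when $\nu$ decreases. The second group holds as long as $\nu\ge\nu_b$. Hence $u_b$ is optimal on $[\nu_b,\nu_{b-1}]$. If $\nu_b=0$, we stop and set $\nu_k=0$ for all $k>b$.

Suppose that $\nu_b>0$. We claim that

$$s^{\nu_b}(b)=0. \tag{3.8}$$

Put $f=g-\nu_b$. By Lemma 3.2, $s^{\nu_b}(k)\le f(k)\le-\nu_b/2$ for all large $k$. Since $0<n_b\le1$, the ratio in (3.7) is at most $\nu_b/2$ for those $k$. The supremum is therefore attained, and $s^{\nu_b}(k)=0$ for some $k\ge b$.

If $k=b$, the claim holds. Otherwise $f(b)\ge f(b+1)\ge f(k)=q^{\nu_b}(k)\ge0$, and there are two cases.

- If $f(b)>0$, Lemma 3.3 gives $0=s^{\nu_b}(k)\le\psi^{k-b}s^{\nu_b}(b)\le0$, which proves (3.8).
- If $f(b)=0$, then $g(b+1)=g(b)=\nu_b>0$. Log-concavity and monotonicity force $g(0)=g(b)$. Thus $f\le0$, $V^{\nu_b}=0$ and $s^{\nu_b}(b)=f(b)=0$.

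By (3.8), the policy $u_{b+1}$ is optimal at $\nu_b$, and the induction continues.

If the construction never stops, then (3.8) gives $\nu_b\le g(b)\to0$. In either case the intervals $[\nu_0,\infty),[\nu_1,\nu_0],\dots$ cover $(0,\infty)$. On each of them, $s^\nu(k)$ is affine in $\nu$ with slope in $[-1,-(1-\beta)]$. It is also continuous at $\nu=0$, by the contraction property. This proves (3.2).

Finally, $s^{\nu_k}(k)=0$ if $\nu_k>0$, and $s^0(k)\le0$ if $\nu_k=0$. Together with (3.2), this gives (3.1). ∎

**Remark 3.1** The proof shows that the smallest optimal threshold is the first $b$ with $s_b^0(b)\le0$, or infinity if there is none. Thus each candidate threshold needs to be tested in one state only. Below the optimal threshold, $\nu_b=s_b^0(b)/n_b(b)$.

In [4], the opportunity cost above the threshold is exactly geometric, with a ratio determined by the traffic and by $\alpha$. That ratio must dominate the ratios $g(k+1)/g(k)$ whenever all servers are busy, which is why $\alpha$ has to be small. In (3.3) the ratio is instead read from the reward *at the threshold*. Optimality in the two states next to the threshold then yields the inequality in every state.

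## 4 Discounted Reward Problem: the General Case

We now allow arbitrary distributions in the workload model.

**Proposition 4.1** *Let $g$ be log-concave on $[0,\infty)$. For every $\nu\ge0$, the set $\{x:s^\nu(x)>0\}$ is an initial interval, so a threshold policy is optimal. Moreover, (3.2) holds, $V^\nu$ is nonincreasing, and $0\le q^\nu\le\beta G$.*

**Proof.** It suffices to prove the assertions in the last sentence together with the following property, for every $\nu\ge0$:

$$\text{there are no }x<y\text{ with }s^\nu(x)<0<s^\nu(y). \tag{4.1}$$

Indeed, suppose that $s^\nu(x)\le0<s^\nu(y)$ with $x<y$. By (3.2), a slightly larger charge would violate (4.1).

All these properties hold in the lattice case, and they are preserved by pointwise limits. We use two approximations, with $\nu$ fixed and omitted from the notation.

*Step 1: $g$ is continuous.* Being bounded and monotone, $g$ is uniformly continuous. Let $\omega$ be its modulus of continuity. The maps in (2.1) are 1-Lipschitz in the state, so value iteration shows that $V$ has modulus at most $\omega/(1-\beta)$.

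Round $B_n,\zeta_n,\eta_n$ down to multiples of $\varepsilon$, leave $Z$ unchanged, and let $V_\varepsilon$ solve the resulting equation (2.2) on $[0,\infty)$. Rounding changes the next state by at most $3\varepsilon$. By contraction,

$$\|V_\varepsilon-V\|_\infty\le\frac{\omega(3\varepsilon)}{(1-\beta)^2}.$$

It follows that $V_\varepsilon,q_\varepsilon,s_\varepsilon$ converge uniformly to the continuous functions $V,q,s$.

On $\varepsilon\mathbb N$, the rounded problem is a lattice problem with the log-concave reward $k\mapsto g(k\varepsilon)$; see Remark 2.1. Apply Proposition 3.1 and Lemma 3.2 at the points $\varepsilon\lfloor x/\varepsilon\rfloor$ and let $\varepsilon\downarrow0$.

*Step 2: $g$ is discontinuous.* The only possible discontinuity is at $z=\sup\{x:g(x)>0\}$, which must then be finite. We construct continuous, nonincreasing, log-concave functions $g_j\le G$ that converge pointwise to $g$.

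If $z=0$, take $g_j(x)=Ge^{-jx}$. If $z>0$ and $j>1/z$, let $g_j=g$ on $[0,z-1/j]$, and continue $\log g_j$ as follows.

- If $g(z)>0$, follow the chord to $(z,\log g(z))$. Then follow a half-line of slope at most $-j$ that is steeper than the chord.
- If $g(z)=0$, follow a half-line of slope at most $-j^2$, steep enough to preserve concavity.

By dominated convergence, each value iterate started from $0$ for $g_j$ converges pointwise to the corresponding iterate for $g$. The $n$-th iterate is within $\beta^nG/(1-\beta)$ of the optimal value, uniformly in $j$. Hence the optimal values converge pointwise and boundedly, and so do the functions $q$ and $s$. Step 1 completes the proof. ∎

## 5 The Average Reward Control Problem

The next result needs neither stability nor moments of the service times. We use the vanishing discount inequality of Sennott [15] and Schäl [14], and give the full argument.

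**Proposition 5.1** *In either model, let $g$ be log-concave and $ET_0<\infty$. Then some threshold policy is average optimal. If $g$ is not constant, the threshold can be chosen finite.*

**Proof.** The number of class 1 arrivals in $[0,t)$, divided by $t$, converges in $L^1$ to $1/ET_0$. Since rewards are bounded,

$$W(x;u)=\frac1{ET_0}\liminf_{N\to\infty}\frac1N\,E\sum_{n<N}U_ng(X_n). \tag{5.1}$$

Apply Sections 3 and 4 with the constant discount factor $Z\equiv\beta$. Let $V_\beta$ be the optimal value, let $I_\beta=\{s>0\}$, and put $h_\beta=V_\beta(0)-V_\beta$. The function $h_\beta$ is nondecreasing and vanishes at $0$. By (2.3) and $q\le G$,

$$Ah_\beta\le h_\beta+G\ \text{ on }\mathcal X,\qquad Ah_\beta\le h_\beta+g\ \text{ on }I_\beta. \tag{5.2}$$

Let $S_n=B_0+\dots+B_{n-1}$. Iterating the first inequality gives

$$h_\beta(x)\Pr(S_n\ge x)\le E\,h_\beta(S_n)\le nG.$$

Since $S_n\to\infty$, the numbers $h_\beta(x)$ are bounded in $\beta$ for each $x$. By Helly's selection theorem, there is a sequence $\beta_j\uparrow1$ along which

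$$(1-\beta)V_\beta(0)\to\gamma,\qquad h_\beta\to h,\qquad \mathbf 1_{I_\beta}\to\mathbf 1_I.$$

The last two limits hold at every point. Here $h$ is finite, nonnegative and nondecreasing, and $I$ is an initial interval.

The lower limit of the Cesàro means of a bounded sequence is at most the lower limit of its Abel means. Since $V_\beta(x)\le V_\beta(0)$, the lower limit in (5.1) is at most $\gamma$ for every policy.

Now use the threshold policy with admission set $I$, and put $r=g\mathbf 1_I$. Fix $x$. For large $j$, its action at $x$ is optimal for $\beta=\beta_j$, so

$$(1-\beta)V_\beta(0)+\beta E_xh_\beta(X_1)=r(x)+h_\beta(x).$$

Fatou's lemma gives $\gamma+E_xh(X_1)\le r(x)+h(x)$. Iterating and using $h\ge0$, we obtain

$$N\gamma\le E_x\sum_{n<N}r(X_n)+h(x). \tag{5.3}$$

This policy therefore attains $\gamma$ and is average optimal.

It remains to prove finiteness when $g$ tends to zero. Suppose that $I=\mathcal X$. By (5.2) and Fatou's lemma, $Ah\le h+g$ everywhere. Hence

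$$E\,h(S_n)\le\sum_{i<n}E\,g(S_i)=o(n).$$

Since $\Pr(S_n\ge\varepsilon n)\to1$ for some $\varepsilon>0$, it follows that $h(x)=o(x)$.

The decreases of the state in successive cycles are bounded by i.i.d. variables of finite mean $a$. In the workload model, use the $T_n$. In the queue-length model, use the counts per cycle of a Poisson process of rate $\mu_\infty$ that contains all departures.

Take $x=KN$ for a fixed integer $K>a+1$. With probability tending to one, $X_n\ge N$ for all $n<N$. The right-hand side of (5.3) is then $o(N)$, so $\gamma=0$. In that case rejecting every customer is average optimal. ∎

## 6 Extensions and Limits of the Model

### 6.1 Negative rewards

Let $g$ be real-valued and nonincreasing, with $g^+$ log-concave. This includes every nonincreasing concave function. The optimal policies constructed above for $g^+$ admit only where $g>0$, because $s\le g^+$. They earn the same under $g$ and $g^+$, while no policy earns more under $g$ than under $g^+$. They are therefore optimal for $g$ under the respective criteria.

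### 6.2 Rewards that are not log-concave

**Proposition 6.1** *Let $g:[0,\infty)\to[0,\infty)$ be nonincreasing and not log-concave.*

1. *There are a workload model and an $\alpha>0$ for which no threshold policy is $\alpha$-optimal.*
2. *There is a workload model with bounded interarrival and service times in which every threshold policy has strictly suboptimal average reward, starting from the empty system.*

**Proof.** We first show that, for some $d>0$, the sequence $a_k=g(kd)$ is not log-concave. Otherwise $\log g$ would be concave on the dyadic rationals. Let $z=\sup\{x:g(x)>0\}$. The restriction of $\log g$ to the dyadic points of $[0,z)$ would extend to a continuous concave function, and monotonicity would force $\log g$ to equal this extension. As $g$ is nonincreasing and vanishes beyond $z$, it would be log-concave.

Let $m\ge1$ be the first index with $a_m^2<a_{m-1}a_{m+1}$. Then $a_{m+1}>0$, and the ratios $r_j=a_j/a_{j-1}$ satisfy

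$$r_1\ge\dots\ge r_m,\qquad r_m<r_{m+1}\le1.$$

Thus $a_{m+1}>r_m^{\,j}a_{m+1-j}$ for $1\le j\le m+1$. Choose $\beta\in(r_m,1)$ close enough to $r_m$ that

$$\beta a_{m-1}>a_m,\qquad a_{m+1}>\beta^ja_{m+1-j}\quad(1\le j\le m+1). \tag{6.1}$$

For statement 1, take $B_n=T_n=d$, no class 2 customers, and $e^{-\alpha d}=\beta$. In state $kd$, admission leads back to $kd$, and rejection leads to $(k-1)^+d$.

A threshold policy that admits at $md$ earns $a_m/(1-\beta)$ from that state. By (6.1), it is better to reject once and then admit forever.

A threshold policy that rejects at $md$ also rejects at $(m+1)d$. From the latter state it earns either $0$ or $\beta^ja_{m+1-j}/(1-\beta)$ for some $1\le j\le m+1$. By (6.1), it is better to admit forever.

Every threshold policy is therefore strictly suboptimal from at least one of these two states.

For statement 2, keep $B_n=d$, and let a cycle be as above with probability $\beta$. Otherwise, let it have length $(m+2)d$ and end with the arrival of a class 2 customer. That customer's service time is $md$ or $(m+1)d$, with equal probabilities.

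Starting from $0$, the state remains in $\{0,d,\dots,(m+1)d\}$. Each long cycle empties the system and restarts it at $md$ or $(m+1)d$. By the renewal reward theorem, a stationary policy $u$ earns, per class 1 arrival,

$$\frac{1-\beta}{2}\big[V(md;u)+V((m+1)d;u)\big],$$

where $V(\cdot\,;u)$ is its discounted value in the first example. An optimal stationary policy for the first example makes this strictly larger than any threshold policy does. ∎

For the rewards of [4], a converse already holds with Poisson arrivals and exponential service. Our $g(k)$ corresponds to $g(k+1)$ in that paper.

**Proposition 6.2** *Let $g:\mathbb N\to(0,\infty)$ satisfy $\sup_kg(k+1)/g(k)<1$. Consider the queue-length model with one server of rate $1$ and independent Poisson streams of rates $\lambda_1,\lambda_2$. An $\alpha$-optimal threshold policy exists for all $\alpha>0$, $\lambda_1>0$ and $\lambda_2\in(0,1)$ if and only if $g$ is log-concave.*

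**Proof.** Sufficiency follows from Proposition 3.1. For necessity, put $r_j=g(j)/g(j-1)$ and suppose that $r_m<r_{m+1}$ for some $m\ge1$. Let

$$r^*=\sup_{j>m}r_j<1,\qquad \sigma=\sum_{j\ge0}g(j)<\infty.$$

Choose $\theta\in(r_m,r^*)$ so close to $r^*$ that

$$\kappa:=(\theta-r_m)g(m-1)-(r^*-\theta)\sigma>0.$$

Then

$$\sum_{m\le j<b}\big(g(j)-\theta g(j-1)\big)\le-\kappa,\qquad m<b\le\infty. \tag{6.2}$$

Fix $k\ge m$ with $r_{k+1}>\theta$, and put $\alpha=1/\theta-1$. We have $P=\lambda_1(\alpha+\lambda_1-L)^{-1}$, where $L$ is the bounded generator of the queue fed by class 2 alone. Hence $s$ depends continuously on $(\lambda_1,\lambda_2)\in(0,\infty)\times[0,\infty)$.

First let $\lambda_2=0$. The formula for $P$ and the identity $V=PV+s^+$ give

$$\alpha PV(j)=\lambda_1s^+(j)+q(j-1)\mathbf 1_{\{j\ge1\}}. \tag{6.3}$$

Taking differences,

$$q(j)-\theta q(j-1)=\theta\lambda_1\big(s^+(j)-s^+(j+1)\big),\qquad j\ge1. \tag{6.4}$$

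We show that $s(m)<0$ for large $\lambda_1$. Suppose that $s(m)\ge0$. Let $b>m$ be the first state with $s(b)\le0$, or $b=\infty$ if there is none. Sum (6.4) over $m\le j<b$, noting that $0\le s\le g$ on this range. Using $q=g-s$ and (6.2), we get

$$0\le\theta\lambda_1s(m)\le-\kappa+\theta s(m-1).$$

Every admission in a state $j$, except the first, can be matched with a distinct earlier departure from $j+1$ to $j$. Thus $V\le\sigma+G/\alpha$. By (6.3), $s^+(m-1)\le(\alpha\sigma+G)/\lambda_1$, which is a contradiction for large $\lambda_1$.

For small $\lambda_1$, on the other hand, $s(k)>0$, because $q\le G\lambda_1/(\lambda_1+\alpha)$ by Lemma 3.2.

Suppose now that some threshold policy is optimal for each $\lambda_1$. Then the relatively closed sets

$$\{\lambda_1:s(k)\ge0\},\qquad\{\lambda_1:s(j)\le0\text{ for all }j\ge k\}$$

cover $(0,\infty)$. The first contains all small $\lambda_1$ and the second all large $\lambda_1$, so they intersect. At a common point, $s(k)=0$ and (6.4) gives

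$$q(k+1)=\theta g(k)<g(k+1).$$

This contradicts $s(k+1)\le0$.

Hence no threshold policy is optimal for some $\lambda_1$. Equivalently, $s(i)<0<s(j)$ for some $i<j$. By continuity, these inequalities persist for small $\lambda_2>0$. ∎

### 6.3 Finite horizons and non-renewal traffic

Take the lattice workload model with $B_n=1$, $T_n=2$ and $\beta=0.9$. With probability $1/2$, a cycle ends with a class 2 customer of service time $3$. Otherwise it contains no class 2 customer. Use the log-concave reward

$$(g(0),g(1),\dots)=(8,4,2,1,0,0,\dots).$$

If only two class 1 customers remain, the opportunity cost of admitting the first is $\Delta Pg$. We have

$$\Delta Pg(2)=0.45\,(4+1)=2.25>g(2),\qquad \Delta Pg(3)=0.45\,(2+0)=0.9<g(3).$$

The first customer must be rejected in state $2$ and admitted in state $3$. Thus the threshold structure is not preserved by value iteration started from zero.

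The same strict preferences hold over an infinite discounted horizon if class 1 customers arrive in such pairs, separated by sufficiently long gaps. The assumption of i.i.d. cycles therefore cannot simply be dropped, even if thresholds are allowed to depend on time.

## 7 Applications

**Example 1: goodput.** Service is first-come first-served. Class 1 customers have i.i.d. deadlines distributed as $D$, independent of everything else and unseen by the controller. Late customers are still served. Let $g(x)$ be the probability that a customer admitted in state $x$ meets its deadline. Then $W$ is the class 1 goodput.

The law of $D$ has an *increasing failure rate* (IFR) if $x\mapsto\Pr(D\ge x)$ is log-concave. Deterministic, uniform, exponential, Erlang and truncated normal laws are examples.

*(a) Deadlines on the waiting time, workload model.* Here $g(x)=\Pr(D\ge x)$. By Theorem 2.1, thresholds maximize goodput in every workload model with $ET_0<\infty$ if and only if $D$ is IFR. The service time laws are unrestricted and may differ between the classes.

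*(b) Deadlines on the sojourn time, workload model.* Here $g(x)=\Pr(D-B_0\ge x)$. This is log-concave if $D$ is IFR and $B_0$ has a log-concave distribution function. The latter condition holds for constants, for log-concave densities, and for all nonincreasing densities on $(0,\infty)$.

The assertion is the closure of the IFR class under convolution [2], and can be checked as follows. By inverting the cumulative hazards, write $D=\varphi_1(\xi_1)$ and $-B_0=\varphi_2(\xi_2)$ in law, with $\varphi_i$ concave and $\xi_i$ independent unit exponential variables. Then $g(x)$ is the integral over $y_1,y_2>0$ of the jointly log-concave function

$$e^{-y_1-y_2}\,\mathbf 1\{\varphi_1(y_1)+\varphi_2(y_2)\ge x\}.$$

Marginals of log-concave functions are log-concave by Prékopa's theorem [11].

*(c) Either kind of deadline, $c$ exponential servers.* Let $D$ be IFR. Let $\phi(x)$ be the probability of meeting the deadline after waiting a time $x$. It is log-concave by (a) or (b). We have

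$$g(k)=a_{(k-c+1)^+},\qquad a_j=E\,\phi(\Gamma_j),$$

where $\Gamma_j$ is a sum of $j$ independent exponential variables of rate $c\mu$.

The sequence $(a_j)$ is log-concave; compare [5]. This is clear if $a_1=0$. Otherwise $a_{j+1}/a_j$ is the mean of the nonincreasing function $x\mapsto E\phi(x+\Gamma_1)/\phi(x)$ under the law proportional to $\phi(x)\Pr(\Gamma_j\in dx)$. That law is the unit mass at $0$ for $j=0$, and increases in the likelihood ratio order for $j\ge1$. Hence $a_{j+1}/a_j$ is nonincreasing.

It follows that $g$ is log-concave, so a queue-length threshold is optimal for every discount rate. This covers the deterministic, exponential and Erlang deadlines of [4], now with renewal class 1 arrivals and class 2 batches.

**Example 2: routing to parallel stations.** Suppose that each customer of a renewal stream may be sent to one of several stations, or rejected. Each station has its own class 2 traffic, is of one of the types in Section 2, and has a nonincreasing log-concave reward.

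Whittle's relaxation [17] prices the constraint that a customer is sent to at most one station by a charge $\nu\ge0$. The discounted problem then separates into the problems of Sections 3 and 4. By (3.2), the set of states in which rejection is optimal grows with $\nu$. Each station is thus indexable for nonnegative charges. By Propositions 3.1 and 4.1, its index

$$\nu(x)=\inf\{\nu\ge0:s^\nu(x)\le0\}$$

is nonincreasing in $x$. In the lattice case it is computed as in Remark 3.1. An index heuristic of the kind studied in [1] is therefore well defined for these non-Markovian stations. We make no claim that it is optimal for the routing problem.

## A Appendix

**Proof of Lemma 3.1.** We first show that three elementary operators preserve $\mathcal K=\mathcal K(\delta,M)$. Fix $v\in\mathcal K$ and put $y=\Delta v$. Then $0\le y\le M$ and $Hy\ge-\delta$.

*Upward shift.* The operator $Sv(k)=v(k+1)$ preserves monotonicity and commutes with $\Delta$ and $H$. Hence $Sv\in\mathcal K$.

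*Reflected downward shift.* The function $Rv(k)=v((k-1)^+)$ is nonincreasing. For $k\ge1$, we have $\Delta Rv(k)=y(k-1)$. At zero, monotonicity of $v$ gives

$$0\le\Delta Rv(0)=v(0)-E\,v((B_0-1)^+)\le y(0).$$

Thus $\Delta Rv\le M$. Also $H\Delta Rv(k)=Hy(k-1)\ge-\delta$ for $k\ge1$, and

$$H\Delta Rv(0)=y(0)-\psi\Delta Rv(0)\ge0.$$

Hence $Rv\in\mathcal K$.

*Potential departure in the queue-length model.* Here $B_0=1$. Let $p_k=\mu_k/\mu_\infty$ and

$$R'v(k)=p_kv(k-1)+(1-p_k)v(k),$$

where terms multiplied by $p_0=0$ are omitted. Direct calculation gives

$$\Delta R'v(k)=p_ky(k-1)+(1-p_{k+1})y(k)\in[0,M].$$

In particular, $R'v$ is nonincreasing. Further,

$$H\Delta R'v(k)=p_kHy(k-1)+(1-p_{k+2})Hy(k)+\big[(p_{k+1}-p_k)-\psi(p_{k+2}-p_{k+1})\big]y(k).$$

The bracket is nonnegative because $(p_k)$ is nondecreasing and concave. The first two coefficients are nonnegative and sum to at most one. Hence $H\Delta R'v\ge-\delta$ and $R'v\in\mathcal K$.

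The set $\mathcal K$ is defined by linear inequalities, so it contains every probability mixture of a uniformly bounded family of its elements.

In the workload model, given the cycle, $v\circ F=R^{\zeta_0}S^{\eta_0}v$. In the queue-length model, an interval of length $t$ without arrivals acts as a Poisson$(\mu_\infty t)$ mixture of powers of $R'$, and each class 2 arrival acts as $S$. In both models, therefore, the function $k\mapsto E[v(F(k))\mid\text{cycle}]$ lies in $\mathcal K$.

Averaging over cycles with the weight $Z/\beta$ shows that $Pv/\beta\in\mathcal K$. ∎

**Proof of Lemma 3.2.** Every bounded nonincreasing function belongs to some $\mathcal K(\delta,M)$. Thus $P$ preserves such functions, and so does $A$. Value iteration shows that $V$ is nonincreasing, whence $q\ge0$.

Put $M'=\max(M,\sup q)$. By (2.3), $\Delta V\le M'$. Lemma 3.1, with $\psi=\delta=0$, gives $q\le\beta M'$. This is impossible if $\sup q>M$. Hence $M'=M$, which proves statement 1.

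For statement 2, take the reward $f=\mathbf 1_{\{k<b\}}$. By statement 1, $0\le q\le\beta$. The advantage is therefore positive for $k<b$ and nonpositive for $k\ge b$. So $u_b$ is optimal for this reward, and its value is $N_b$. Thus $n_b=1-q\in[1-\beta,1]$. ∎

**Proof of Lemma 3.3.** We omit the superscript $\nu$. Optimality of $u_b$ gives

$$V=PV+\mathbf 1_{\{k<b\}}(f-q),\qquad s(b-1)\ge0\ge s(b). \tag{A.1}$$

*Step 1: geometric continuation of the reward.* When $f(k)>0$,

$$1-\frac{f(k+1)}{f(k)}=\Big(1-\frac{g(k+1)}{g(k)}\Big)\frac{g(k)}{g(k)-\nu}.$$

Both factors on the right are nonnegative and nondecreasing in $k$. Hence $f(k+1)/f(k)$ is nonincreasing as long as $f(k)>0$. Define

$$\bar f(k)=\begin{cases}f(k),&k\le b,\\ \psi^{k-b}f(b),&k>b.\end{cases}$$

Then $f\le\bar f$. Moreover,

$$H\bar f(k)=\begin{cases}f(k)\big(f(k+1)/f(k)-\psi\big),&k<b-1,\\ 0,&k\ge b-1.\end{cases}$$

In the first line both factors are nonnegative and nonincreasing. Thus $H\bar f$ is nonincreasing on $\mathbb N$, and

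$$H\Delta\bar f=\Delta H\bar f\ge0. \tag{A.2}$$

*Step 2: decomposition of $\Delta V$.* Put

$$w_1=(q-\bar f)\mathbf 1_{\{k\ge b\}},\qquad w_2=q\,\mathbf 1_{\{k<b\}}+\bar f\,\mathbf 1_{\{k\ge b\}}.$$

Then $w_1+w_2=q$, and (A.1) becomes $V=PV+\bar f-w_2$. Applying $\Delta$ gives

$$\Delta V=\Delta\bar f+w_1+Aw_2. \tag{A.3}$$

Using $f(b)=\psi f(b-1)$, we find

$$Hw_1(k)=\begin{cases}0,&k<b-1,\\ -s(b),&k=b-1,\\ Hq(k),&k\ge b,\end{cases}
\qquad
Hw_2(k)=\begin{cases}Hq(k),&k<b-1,\\ \psi s(b-1),&k=b-1,\\ 0,&k\ge b.\end{cases}$$

Both entries at $k=b-1$ are nonnegative, by (A.1).

*Step 3: the maximum principle.* Let

$$\delta=\sup_{k\ge0}\max\{-Hq(k),0\},$$

which is finite because $q$ is bounded.

If $k\ge b$, then $Hw_1(k)\ge-\delta$, and $AHw_2(k)=0$ because $k+B_0\ge b$. If $k<b$, then $Hw_1(k)\ge0$ and $AHw_2(k)\ge-\delta$. By (A.2) and (A.3), it follows that

$$H\Delta V\ge-\delta\quad\text{on }\mathbb N.$$

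By Lemma 3.2, $V$ is bounded and nonincreasing. Hence $V\in\mathcal K(\delta,M)$ for some $M$, and Lemma 3.1 yields

$$Hq=H\Delta PV\ge-\beta\delta.$$

Therefore $\delta\le\beta\delta$, so $\delta=0$. This proves (3.3). Finally, for $k\ge b$,

$$s(k)\le\bar f(k)-q(k)\le\psi^{k-b}\big(f(b)-q(b)\big)=\psi^{k-b}s(b),$$

which is (3.4). ∎
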